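# The detection threshold for a growing number of correlated graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test whether $m$ unlabeled graphs are independent samples of $\mathcal G(n,ps)$ or are subsampled at rate $s$ from one parent $\mathcal G(n,p)$, where $p=n^{-\alpha+o(1)}$. For fixed $m$, Ochoa [13] gave a sufficient condition for detection. We let $m\to\infty$ at an arbitrary rate. For $0<\alpha<1$ we find the sharp threshold for strong detection and the limiting total variation distance on both sides of it. When $m\ll np$, the threshold is set by the dense subsets of a random 4-uniform hypergraph and lies strictly below Ochoa's bound. When $m\gg np$, the transition is continuous and counting edges is optimal. Both mechanisms act when $m\asymp np$.

## 1 Introduction

A correlation that is invisible in any two layers of a network can become visible when many layers are examined together. This paper determines how much a large number of layers helps when the vertex correspondence is unknown.

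**Models.** Let $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$. Both $s\in(0,1)$ and $m\ge2$ may depend on $n$.

$H_0$ (*independence*): the layers $G_1,\dots,G_m$ are independent samples of $\mathcal G(n,ps)$.

$H_1$ (*correlated*): a parent $G_0\sim\mathcal G(n,p)$ is drawn. Each layer retains each parent edge independently with probability $s$, and is then relabeled by its own uniform permutation.

**Problem statement.** Write $P$ and $Q$ for the laws of $G=(G_1,\dots,G_m)$ under $H_0$ and $H_1$. The least possible sum of the two error probabilities is $1-\mathrm{TV}(P,Q)$. We want its limit.

### 1.1 Background and related work

Let $\varrho(\lambda)$ be the limiting maximum edge–vertex ratio over subgraphs of $\mathcal G(n,\lambda/n)$, which exists by Anantharam and Salez [3]. For $m=2$, Wu, Xu and Yu [15] located the sparse detection threshold up to a constant factor, and Ding and Du [5] showed that it is $nps^2=\varrho^{-1}(1/\alpha)$. For a fixed number of Gaussian layers, the sharp alignment and detection thresholds are due to Vassaux and Massoulié [14] and to Ameen and Hajek [2]. Even and Ganassali [7] study the alignment of a growing number of Gaussian layers, without sharp constants. The results closest to ours are the following.

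**Proposition 1.1.** *Fix $m\ge2$ and $\varepsilon>0$.*

1. *([13], Theorem 1.3) If $nps^2=O(1)$ and $np\,\mathbb P[\mathrm{Bin}(m,s)\ge2]\ge\varrho^{-1}(\frac{m-1}\alpha)+\varepsilon$, then $\mathrm{TV}(P,Q)\to1$.*
2. *([1], Corollary VI.1) If $\alpha<1$ and $(m-1)nps^2\le\varrho^{-1}(1/\alpha)-\varepsilon$, then $\mathrm{TV}(P,Q)\to0$.*

We have $\varrho(\lambda)\ge\lambda/2$, and $\varrho(\lambda)\sim\lambda/2$ as $\lambda\to\infty$. So for large $m$ the first condition needs $mnps^2$ to be at least about $4/\alpha$, while the second needs it to be at most about $2/\alpha$. Neither result allows $m$ to grow.

### 1.2 Our contribution

A *site* is a vertex of one layer, so there are $N=mn$ sites. A *slot* is an unordered pair of sites in the same layer, and we regard $G$ as a set of slots. For a set $F$ of slots, $V(F)$ is the set of their endpoints, and $F[U]$ is the set of slots of $F$ with both endpoints in $U$.

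An *alignment* $\Pi$ gives each site a label in $[n]$, bijectively on each layer. The true alignment $\Pi^*$ sends a site to its parent vertex. An alignment maps slots to pairs of labels, and the slots with a common image form a *block*. Define

$$g_\Pi(F)=|F|-|\Pi(F)|,\qquad g=g_{\Pi^*},\qquad \mathcal M_t=\max_U\big(g(G[U])-t|U|\big),$$

where $U$ ranges over sets of sites. A parent edge seen $k\ge1$ times contributes $k-1$ to $g$. The two relevant parameters are

$$\gamma_n=mnps^2,\qquad \theta_n=ms.$$

**Proposition 1.2.** *Let $t>0$, $m\to\infty$, $\gamma_n\to\gamma\in(0,\infty)$ and $\theta_n\to\theta\in[0,\infty)$. Under $H_1$, $\mathbb E\mathcal M_t/N$ converges to a limit $\Phi_t(\gamma,\theta)\ge0$. The limit depends only on $t,\gamma,\theta$ and is nondecreasing in $\gamma$.*

The proof, in the Appendix, gives a procedure that computes $\Phi_t$ to any accuracy. Put

$$\gamma_*(\alpha,\theta)=\inf\{\gamma:\Phi_{1/\alpha}(\gamma,\theta)>0\},\qquad \Psi(\theta)=\mathrm{TV}\big(\mathcal N(0,1),\mathcal N(0,1+\theta)\big).$$

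Taking $U$ to be all sites gives

$$\gamma_*(\alpha,\theta)\le\frac{2\theta^2}{\alpha(\theta-1+e^{-\theta})},\tag{1}$$

where the right side is read as $4/\alpha$ at $\theta=0$.

**Theorem 1.3.** *Let $m\to\infty$ at any rate, with $\gamma_n\to\gamma\in[0,\infty]$ and $\theta_n\to\theta\in[0,\infty]$.*

*(a) If $\theta=\infty$ or $\gamma>\gamma_*(\alpha,\theta)$, then $\mathrm{TV}(P,Q)\to1$.*

*(b) If $\alpha<1$, $\theta<\infty$ and $\gamma<\gamma_*(\alpha,\theta)$, then $\mathrm{TV}(P,Q)\to\Psi(\theta)$. There is also $\gamma_0(\theta)>0$ such that this limit holds for every $\alpha\in(0,1]$ when $\gamma<\gamma_0(\theta)$.*

In particular $\gamma_*\ge\gamma_0>0$. The theorem leaves open the critical value $\gamma=\gamma_*$ and, for $\alpha=1$ only, the range $\gamma_0\le\gamma<\gamma_*$. Explicit values of $\gamma_*$ appear in Section 4.1.

Section 2 proves (a). For (b), Section 3 shows that below $\gamma_*$ almost no label can be narrowed down to $n^{1-\eta}$ candidates. Section 4 deduces that the earlier layers predict essentially nothing about the next layer except its number of edges.

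## 2 Correlation Detection

Write $q=ps$ and $M=\binom n2$. We often use

$$q\theta_n=\gamma_n/n,\qquad Mp\theta_n^2\le N\gamma_n,\qquad np/m=\gamma_n/\theta_n^2.\tag{2}$$

Throughout, $n$ is large, and $c,C$ are positive constants that may depend on the fixed parameters. An event holds *with exponential probability* (w.e.p.) if it fails with probability at most $e^{-cN}$.

Our statistic is

$$\mathcal T(G)=\max_\Pi\max_U\big(g_\Pi(G[U])-|U|/\alpha\big).$$

It differs from the statistics of [5, 13] in counting multiplicities and in letting each layer use its own set of vertices.

**Theorem 2.1.** *Let $m\ge2$ be bounded or not, and let $\gamma_n,\theta_n$ be bounded. If $\mathbb E\mathcal M_{1/\alpha}\ge2\tau N$ for a constant $\tau>0$, then*

$$Q[\mathcal T<\tau N]+P[\mathcal T\ge\tau N]=o(1).$$

**Lemma 2.2.** *Theorem 2.1 implies Theorem 1.3(a).*

*Proof.* For finite $\gamma$ and $\theta$, apply Proposition 1.2. If $\gamma=\infty$ and $\theta<\infty$, delete observed edges independently so as to lower $\gamma_n$ to $\gamma_*(\alpha,0)+1$. Then $\theta_n\to0$, and the first case applies.

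Suppose $\theta=\infty$. Under $P$, the total edge count $|G|$ has variance at most $\theta_nMp$. Under $Q$, it equals $\theta_n|G_0|+O_{\mathbb P}(\sqrt{\theta_nMp})$, and $(|G_0|-Mp)/\sqrt{Mp}$ is asymptotically standard normal. So the test $\big||G|-mMq\big|>\theta_n^{3/4}\sqrt{Mp}$ succeeds. □

*Proof of Theorem 2.1.*

**Correlated case:** We have $\mathcal T\ge\mathcal M_{1/\alpha}$, which concentrates by Lemma A.1.

**Independent case:** Fix $U$ and $\Pi|_U$. The blocks are independent, so by (2),

$$\mathbb E_P\,p^{-g_\Pi(G[U])}\le\Big(1+\sum_{k\ge2}\binom mkq^kp^{1-k}\Big)^M\le\exp(Mp\theta_n^2e^{\theta_n})=e^{O(N)}.$$

By Markov's inequality, $g_\Pi(G[U])\ge|U|/\alpha+\tau N$ has probability at most $n^{-|U|-\alpha\tau N+o(N)}$. Sum over the $2^N$ sets $U$ and the at most $n^{|U|}$ choices of $\Pi|_U$. □

## 3 Unpredictability of the Alignment

In this section we work under $H_1$ in the *main case*: $m\to\infty$, $\alpha<1$, $\theta<\infty$ and $0<\gamma<\gamma_*(\alpha,\theta)$. Then $m=O(np)=o(n)$ and $s\le n^{-(1-\alpha)/3}$.

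We first split off an independent background, which Section 4 will need. For real $x$, define the signed measure $\nu_x(S)=x^{|S|}(1-x)^{m-|S|}$ on subsets of $[m]$. Let $*$ denote convolution with respect to union, so that $\nu_x*\nu_y=\nu_{x+y-xy}$. Given $\Pi^*$, the blocks of $G$ are independent with law $(1-p)\nu_0+p\nu_s$. Put

$$q_0=\frac{q(1-s)^m}4,\qquad x_0=\frac{-q_0}{1-q_0},\qquad x_1=\frac{s-q_0}{1-q_0},\qquad \mu=(1-p)\nu_{x_0}+p\nu_{x_1}.$$

Then $\nu_{x_0}*\nu_{q_0}=\nu_0$ and $\nu_{x_1}*\nu_{q_0}=\nu_s$. For $k\ge1$ we have $q_0^k\le\frac p2(s/2)^k(1-s)^m$, and therefore

$$(1-p)|\nu_{x_0}(S)|\le\tfrac12p\,\nu_{x_1}(S)\qquad(S\ne\emptyset).\tag{3}$$

So $\mu$ is a probability measure, with $\mu(\emptyset)\ge1-p$. We may thus write $G=Y\cup B$. Given $\Pi^*$, the blocks of $Y$ are independent with law $\mu$. The set $B$ is independent of $(Y,\Pi^*)$ and contains each slot independently with probability $q_0$.

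An *$\eta$-rule* assigns to each value of $Y$ a set of at most $Nn^{1-\eta}$ pairs (site, label). Its *score* is the number of sites $z$ for which $(z,\Pi^*(z))$ belongs to this set.

**Theorem 3.1.** *Fix $\eta>0$ and a deterministic family of $n^{o(N)}$ $\eta$-rules. W.e.p. every rule in the family has score less than $\eta N$.*

The plan is to bound the likelihood ratio of $Y$ when the labels of a set $A$ of sites are known. If $A$ is well separated, this ratio is too small for its labels to be predictable.

Let $H$ be the set of edges of $G$ whose true block contains another edge of $G$. Edges in the same true block are *siblings*. The *incidence graph* has as vertices the sites, the edges of $H$, and the blocks meeting $H$. Each edge of $H$ is adjacent to its two sites and to its block. A site is *$(\ell,k)$-regular* if its ball of radius $\ell$ induces a tree and every vertex of that ball has degree at most $k$. The Appendix proves the following.

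**Lemma 3.2.** *W.e.p. $|H|\le CN$. Moreover:*

1. *For all $\ell$ and $\varepsilon>0$ there is $k$ such that w.e.p. at most $\varepsilon N$ sites are not $(\ell,k)$-regular, and at most $\varepsilon N$ edges of $H$ meet such sites.*
2. *There is $\delta\in(0,1)$ such that, for every $\varepsilon>0$, w.e.p. all $F\subseteq H$ satisfy $\alpha g(F)\le(1-\delta)|V(F)|+\varepsilon N$.*

Let $\sigma$ be the restriction of an alignment to $A$. Let $\psi$ be a uniform map from sites to $[2n]$ that extends $\sigma$ and is injective on each layer. With probability at least $4^{-N}$, $\psi$ is an alignment. Define

$$Z_\sigma(F;w)=\mathbb E_\psi\,w^{g_\psi(F)},\qquad f_\sigma(F)=\log_nZ_\sigma(F;n/m).$$

We need three elementary bounds:

$$\mathbb P[F\subseteq H\mid\Pi^*]\le(C/n)^{|F|}(n/m)^{g(F)},\tag{4}$$

$$\sum_Fn^{-|F|}Z_\sigma(F;n/m)\le e^{4N},\tag{5}$$

$$\mathbb P\big[\Pi^*|_U=\sigma'\ \big|\ \Pi^*|_A=\sigma\big]\le e^Nn^{-|U\setminus A|}.\tag{6}$$

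For (4), one slot belongs to $H$ with probability at most $q\theta_n=\gamma_n/n$. Any $k\ge2$ slots of one block all belong to $H$ with probability $ps^k=\gamma_n\theta_n^{k-2}/(nm^{k-1})$. For (5), fix $\psi$. The sum factors over at most $2n^2$ blocks, each contributing at most $1+\frac mn((1+\frac1m)^m-1)\le1+2m/n$. Finally, (6) follows from $n!\ge(n/e)^n$.

**Lemma 3.3.** *For each $\varepsilon>0$, w.e.p. the following holds for all $A$ and all $F\subseteq H$, with $\sigma=\Pi^*|_A$:*

$$f_\sigma(F)\le\max_{F'\subseteq F}\big(g(F')\log_n(n/m)-|V(F')\setminus A|\big)+5\varepsilon N.$$

*Proof.* Assume $\varepsilon<1$. Write $f=f_\sigma$ and $\partial_xf(S)=f(S\cup\{x\})-f(S)\in[0,1]$. Apply Lemma 3.2(1) with $\ell=\lceil2/\varepsilon\rceil$. At a cost of $\varepsilon N$, we may assume that all sites of $F$ are regular. Then $|F|\le kN/2$, and the blocks meeting $F$ have at most $k$ edges. Put $\beta=\varepsilon/k$. For a set $D$, let $D_\beta$ be obtained by deleting each element independently with probability $\beta$.

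*Step 1: peeling.* While the current set $D$, initially $F$, has an element $x$ with $\mathbb E\,\partial_xf((D\setminus x)_\beta)<\beta$, remove $x$. Each removal lowers $\mathbb Ef(D_\beta)$ by at most $\beta$. Since $f(F)\le\mathbb Ef(F_\beta)+\beta|F|$, the final set $F'$ satisfies

$$f(F)\le f(F')+\varepsilon N,\qquad \mathbb E\,\partial_xf((F'\setminus x)_\beta)\ge\beta\quad(x\in F').\tag{7}$$

Every site of $V(F')\setminus A$ meets at least two edges of $F'$. To see this, suppose $x=\{z,z'\}$ is the only edge at $z\notin A$, and let $S\subseteq F'\setminus x$. Given $\psi$ on $A\cup V(S)\cup\{z'\}$, the label $\psi(z)$ is uniform on at least $n$ values. At most $mk$ of them put $\psi(x)$ in $\psi(S)$. Thus $\partial_xf(S)\le\log_n(1+k)<\beta$, contradicting (7).

*Step 2: siblings lie in short lists.* Apply Lemma A.2 to $\partial_xf$ on $F'\setminus x$. It gives a list $\Lambda_x\subseteq F'\setminus x$ of bounded size, determined by $(F',\sigma,x)$. Call $x$ *linked* if $\Lambda_x$ contains a sibling of $x$. We show that w.e.p. only $o(N)$ edges are unlinked, uniformly in $A$ and $F$.

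Let $x$ be unlinked and $S=F'_\beta$. With probability at least $\beta^k$, $S$ misses the true block of $x$. Given this, $\partial_xf(S)$ has mean at least $\beta/2$, so it is at least $\beta/4$ with probability at least $\beta/4$. Suppose $u$ edges are unlinked. By averaging, there are $S,D\subseteq F'$ with $|D|\ge\beta^{k+1}u/(4k)$ such that:

- the edges of $D$ lie in distinct true blocks, all missed by $S$;
- $\partial_xf(S)\ge\beta/4$ for every $x\in D$.

For any $S$ with $|S|\le kN$ and any $\psi$, at most $m|S|$ slots $x$ have $\psi(x)\in\psi(S)$. Hence

$$\sum_xn^{\partial_xf(S)}\le mM+n|S|\le(k+1)nN.$$

So at most $(k+1)Nn^{1-\beta/4}$ slots satisfy the second condition. The first condition gives $g(S\cup D)=g(S)$. By (4) and the computation proving (5), the expected number of such triples $(A,S,D)$ with $S\cup D\subseteq H$ and $|D|=t$ is at most

$$2^N\sum_{|S|\le kN}(C/n)^{|S|}(n/m)^{g(S)}\cdot\frac{(CNn^{-\beta/4})^t}{t!}\le e^{O(N)}n^{-\beta t/4}.$$

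Taking $t=\lceil N/\sqrt{\log n}\rceil$ proves the claim.

*Step 3: the labels have a short description.* For each linked $x$, choose a sibling in $\Lambda_x$, and join each endpoint of $x$ to the endpoint of that sibling with the same true label. This defines a graph on $V(F')$, and $\Pi^*$ is constant on its components.

Consider a component that meets neither $A$ nor an unlinked edge. Its sites, their edges in $F'$, and the blocks of those edges span a subgraph of the incidence graph with minimum degree at least two. That subgraph has a cycle through a regular site, of length at most four times the size of the component. So the component has more than $1/\varepsilon$ sites. With Step 2, it follows that at most $2\varepsilon N$ components avoid $A$.

Given $(F',\sigma)$, there are $e^{O(N)}$ ways to choose the joins from the lists. Hence $\Pi^*|_{V(F')}$ belongs to a family $\mathcal D(F',\sigma)$ of at most $e^{O(N)}n^{2\varepsilon N}$ labelings, determined by $(F',\sigma)$.

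*Step 4: a first moment bound.* Fix $A$, $\sigma$, a set $F'$ of at most $kN$ slots, and $\sigma'\in\mathcal D(F',\sigma)$ such that

$$f_\sigma(F')>g_{\sigma'}(F')\log_n(n/m)-|V(F')\setminus A|+3\varepsilon N.\tag{8}$$

Condition on $\Pi^*|_A=\sigma$. By (4), (6) and (8), the probability that $F'\subseteq H$ and $\Pi^*|_{V(F')}=\sigma'$ is at most

$$e^{O(N)}n^{-3\varepsilon N}n^{-|F'|}Z_\sigma(F';n/m).$$

Summing over $\sigma'$, then over $F'$ using (5), and then over $A$ gives $e^{O(N)}n^{-\varepsilon N}$. So w.e.p. (8) fails for every peeled set with its true labels. Combine this with (7). □

Let $P'$ include each slot independently with probability $q'$, where $q'/(1-q')=\mu(\{1\})/\mu(\emptyset)$. By (3), $q'\asymp q$. Let $L_\sigma$ be the density, with respect to $P'$, of the law of $Y$ given $\Pi^*|_A=\sigma$.

**Lemma 3.4.** *For each $\varepsilon>0$, w.e.p. the following holds for all $A$, with $\sigma=\Pi^*|_A$:*

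$$\log_nL_\sigma(Y)\le\max_{F\subseteq H}\big(\alpha g(F)-|V(F)\setminus A|\big)+\varepsilon N.$$

*Proof.* The ratio $\mu(S)/\nu_{q'}(S)$ is constant on $\{|S|\le1\}$, so there it is at most $1/\nu_{q'}(|S|\le1)\le1+C(mq)^2$. For $|S|\ge2$ it is at most $(C/p)^{|S|-1}$. Since $M(mq)^2=O(N)$,

$$L_\sigma(Y)\le e^{O(N)}Z_\sigma(Y;w),\qquad w=C/p.$$

Let $H_Y\subseteq H$ consist of the edges of $Y$ with a sibling in $Y$. Given $(\Pi^*,H_Y)$, a set $D$ lies in $Y\setminus H_Y$ with probability at most $(2q)^{|D|}$. For fixed $\psi$, bound $w^{g_\psi(Y)-g_\psi(H_Y)}$ by a product over $\psi$-blocks of factors $1+\sum_Da(D)$. Here $D$ runs over the nonempty subsets of $Y\setminus H_Y$ in the block. We take $a(D)=w^{|D|}$ if the block meets $H_Y$, and $a(D)=w^{|D|-1}\mathbf 1\{|D|\ge2\}$ otherwise. The conditional mean of the product is at most

$$\exp\big(2qwm|H_Y|+2n^2w^{-1}(2qwm)^2e^{2qwm}\big)=e^{O(N+|H_Y|)}.$$

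By Markov's inequality and a union bound over $A$, w.e.p. $L_\sigma(Y)\le e^{O(N)}Z_\sigma(H;w)$ for all $A$.

It remains to pass from the weight $w$ to $n/m$. Put $r=\max(1,np/m)$, so that $w\le Cn/(mr)$ and $n/m\le r/p$. For each $\psi$, the set $F$ of edges of $H$ that share their $\psi$-block with another edge of $H$ satisfies $g_\psi(H)=g_\psi(F)\ge|F|/2$. Lemma 3.3 therefore gives, w.e.p.,

$$\begin{aligned}Z_\sigma(H;w)&\le e^{O(N)}\sum_{F\subseteq H}r^{-|F|/2}Z_\sigma(F;n/m)\\&\le n^{\varepsilon N/2}\max_{F'\subseteq H}r^{g(F')-|F'|/2}\,p^{-g(F')}\,n^{-|V(F')\setminus A|}.\end{aligned}$$

Block by block, $g(F')-|F'|/2\le g(H)-|H|/2$. Since $r\theta_n^2=O(1)$,

$$\mathbb E\,r^{g(H)-|H|/2}\le\exp\Big(Mp\sum_{k\ge2}\theta_n^kr^{(k-2)/2}/k!\Big)=e^{O(N)}.$$

Markov's inequality and $p^{-g(F')}=n^{\alpha g(F')+o(N)}$ finish the proof. □

*Proof of Theorem 3.1.* Take $\delta$ from Lemma 3.2(2) and $\ell\ge4/\delta$. Choose $k$ so that w.e.p. at most $\eta N/2$ sites are irregular. The radius-$\ell$ ball of a regular site meets those of boundedly many other regular sites. So every set of at least $\eta N$ sites contains a set $A$ of $a=\lceil c_1N\rceil$ regular sites with disjoint balls, where $c_1=c_1(\eta)>0$.

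For such an $A$ and any $F\subseteq H$, we claim that

$$\alpha g(F)-|V(F)\setminus A|\le\varepsilon N,\qquad\varepsilon=\eta c_1/4.$$

The left side is additive over the components of the incidence graph of $F$. A component inside the ball of some $z\in A$ is a tree with at most one site of $A$. It satisfies $g\le|V|-1$, so its contribution is nonpositive and we may discard it. In what remains, each site of $A$ starts a path of length $\ell$, which contains at least $\ell/4$ sites of its ball. Hence $|V(F)\cap A|\le\delta|V(F)|$, and Lemma 3.2(2) gives the claim.

By Lemma 3.4, w.e.p. every rule with score at least $\eta N$ contains a correct partial labeling $\sigma$ of $a$ sites with $L_\sigma(Y)\le n^{2\varepsilon N}$. For each value of $Y$, a rule contains at most $(Nn^{1-\eta})^a/a!\le e^Nn^{(1-\eta)a}$ partial labelings of this size. By (6),

$$\mathbb P[Y=y,\ \Pi^*|_A=\sigma]\le e^Nn^{-a}L_\sigma(y)P'(y).$$

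So a given rule contains such a $\sigma$ with probability at most $e^{2N}n^{2\varepsilon N-\eta a}\le e^{2N}n^{-\eta c_1N/2}$. Take a union bound over the family. □

## 4 Impossibility of Detection

We treat together the main case and the *small case* $\gamma<\gamma_0(\theta)$, in which any $\alpha\in(0,1]$ is allowed. The constant $\gamma_0$ is chosen in Lemma 4.2. In both cases $s\to0$.

We reveal side information $R$ about the size of the parent. If $\theta=0$, let $R$ be constant. If $\theta>0$, let $R=|G_0|$ in the small case, and let $R=|G_0|+\zeta\bmod M$ in the main case. Here $\zeta$ is independent of everything else and has the Fejér law on $\mathbb Z_M$:

$$\mathbb P[\zeta=x]=\frac1{Mh}\Big|\sum_{a=0}^{h-1}e^{2\pi\mathrm iax/M}\Big|^2,\qquad h=\Big\lfloor\frac M{2\pi\sqrt n}\Big\rfloor.$$

This probability is $O(\sqrt n/x^2)$ for $0<|x|\le M/2$. Hence $\zeta=O_{\mathbb P}(\sqrt n)=o_{\mathbb P}(\sqrt{Mp})$.

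In the main case, let $\Omega$ be the set of $M$-th roots of unity $\omega$ with $|\omega-1|\le n^{-1/2}$ if $\theta>0$, and let $\Omega=\{1\}$ if $\theta=0$. Fourier inversion gives, for any function $\phi$ of $G_0$,

$$\mathbb E\big|\mathbb E[\phi\mid G,R]\big|\le\sum_{\omega\in\Omega}\mathbb E\big|\mathbb E[\omega^{|G_0|}\phi\mid G]\big|.\tag{9}$$

In this section $F$ denotes a set of pairs of labels. For an Erdős–Rényi graph, let $\chi_F$ be the product over $F$ of its edge indicators, each normalized to mean zero and variance one. Let $J\sim\mathcal G(n,q)$ be independent of everything else, and put

$$\rho=\sqrt{\frac{s(1-p)}{1-q}}\le\sqrt s,\qquad T_j=\rho^j\sum_{|F|=j}\mathbb E[\chi_F(G_0)\mid G,R]\,\chi_F(J).$$

Given $G_0$, a subsample has density $\prod_e(1+\rho\chi_e(G_0)\chi_e(J))$ with respect to $\mathcal G(n,q)$. The conditional law of $G_0$ given $(G,R)$ is invariant under relabeling. So $\sum_jT_j$ is the conditional density of one further layer.

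**Theorem 4.1.** *In both cases, $\|T_2\|_2^2+\sum_{j\ge3}\|T_j\|_1=o(1/m)$.*

For small $j$ we can afford to reveal the alignment. For $j$ of order $n$ we use Theorem 3.1.

**Lemma 4.2.** *Theorem 4.1 holds in the small case. In the main case, there are constants $\varepsilon,K_0>0$ such that it holds once the terms with $\varepsilon n\le j\le K_0n$ are omitted.*

*Proof.* Let $W=G_0$ if $\theta>0$, and let $W=\Pi^*(G)$ be the aligned union of the layers if $\theta=0$. Then $W\sim\mathcal G(n,p_W)$ with $\kappa:=4sp_W\le C\gamma_n/n$. In this proof $C$ depends only on $\theta$.

Let $\rho_1\in[0,1]$ be the correlation between corresponding edge indicators of $G_0$ and $W$. By independence of the blocks, $\mathbb E[\chi_F(G_0)\mid G,R,\Pi^*,W]=\rho_1^{|F|}\chi_F(W)$. A direct computation gives

$$\rho\rho_1\,\mathbb E|\chi_e(W)|\,\mathbb E|\chi_e(J)|=4sp_W(1-p)\le\kappa.$$

Consequently

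$$\|T_j\|_1\le\binom Mj\kappa^j\le(C\gamma_nn/j)^j.\tag{10}$$

For an isomorphism class $\mathcal C$ of $j$-edge graphs, let $\Sigma=\sum_{F\in\mathcal C}\chi_F$. By invariance under relabeling, the contribution of $\mathcal C$ to $T_j$ is

$$(\rho\rho_1)^j|\mathcal C|^{-1}\,\mathbb E[\Sigma(W)\mid G,R]\,\Sigma(J).$$

Its $L^2$ norm is at most $s^{j/2}$, by orthonormality. So $\|T_2\|_2^2\le4s^2=o(1/m)$.

Put $\delta_0=(1-\alpha)/60$ in the main case and $\delta_0=0$ in the small case. Call a component with $v$ vertices and $a$ edges *dense* if $v<(1-\delta_0)a$. Suppose the dense components of a graph in $\mathcal C$ have $a$ edges in total, and their union has $N_0$ copies in $K_n$. Then $|\mathcal C|=N_0N_1$, where $N_1$ counts the placements of the other components. Use the triangle inequality over the $N_0$ copies and orthonormality over the $N_1$ placements. This gives

$$\|\Sigma(W)\|_1\le N_0(\mathbb E|\chi_e(W)|)^a\sqrt{N_1},$$

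and likewise for $J$. So $\mathcal C$ contributes at most $N_0\kappa^as^{(j-a)/2}$ in $L^1$.

A component that is not dense consists of a spanning tree or spanning unicyclic graph, together with at most a $\delta_0$ fraction of its edges. Hence at most $(Cn^{2\delta_0})^b$ classes have $b$ edges and no dense component. Note that $n^{2\delta_0}\sqrt s\le s^{2/5}$. For $a\le n$, the number of $a$-edge subgraphs of $K_n$ with only dense components is at most

$$\sum_{v<(1-\delta_0)a}\binom nv\binom{v^2}a\le(Cn)^a(a/n)^{\max(1,\delta_0a)}.$$

For $\varepsilon\le1$ we obtain

$$\sum_{3\le j\le\varepsilon n}\|T_j\|_1\le O(s^{6/5})+2\sum_{1\le a\le\varepsilon n}(C\gamma_n)^a(a/n)^{\max(1,\delta_0a)}.$$

The last sum is $O(\gamma_n/n)$ in the main case if $\varepsilon$ is small. It is also $O(\gamma_n/n)$ in the small case, with $\varepsilon=1$, if $\gamma_0$ is small. By (10), the terms with $j>K_0n$ total $O(\gamma_n/n)$ for large $K_0$, and $K_0=1$ suffices in the small case. Finally, $ms^{6/5}\to0$ and $m\gamma_n/n=p\theta_n^2\to0$. □

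Now assume the main case, and fix $\varepsilon n\le j\le K_0n$ and $\omega\in\Omega$. Define a probability $\lambda$ on subsets of $[m]$ by

$$\lambda(\emptyset)=|\omega-1|/\Theta,\qquad\lambda(S)=2s^{|S|}/\Theta\quad(S\ne\emptyset).$$

The normalizing constant satisfies $2\theta_n\le\Theta\le C\theta_n$. Hence $\lambda(\emptyset)=o(1)$ and $\lambda(S)\le(C/m)^{|S|}$. In particular, every exponential moment of $|S|$ is bounded.

Independently of $(Y,\Pi^*)$, draw $j$ independent *marks* $(e_l,S_l)$. Here $e_l$ is a uniform ordered pair of distinct labels, and $S_l\sim\lambda$ is independent of it. Mark $l$ makes the *queries* $(i,a)$ for $i\in S_l$ and $a\in e_l$. The *answer* to $(i,a)$ is the site of layer $i$ with true label $a$. Let $r=\sum_l|S_l|$. Call the outcome *good* if $r\ge j/2$ and the realized list of answers has conditional probability at most $n^{-2r+\eta n}$ given $Y$ and the marks.

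**Lemma 4.3.** *For all constants $\eta,K>0$, the outcome is good with probability at least $1-e^{-Kn}$, uniformly in $j$ and $\omega$.*

*Proof.* Fix $k$ and $\eta'>0$, to be chosen below. Process the marks in order, skipping those with $|S_l|\notin[1,k]$. For each other mark, list its layers in uniformly random order and ask its queries one at a time. An answer is *predictable* if its conditional probability, given $Y$ and the earlier answers, is at least $n^{\eta'-1}$. A mark is *exceptional* if it is skipped or receives a predictable answer.

Consider the query $(i,a)$ at a given position of a mark of given size. Condition on the earlier marks, the other layers of this mark, and its other label. Then $(i,a)$ is uniform on at least $N/2$ values. Whatever its value, each earlier query comes from an earlier mark, uses one of the fixed layers, or uses the fixed label. There are $O(n)$ such queries in all.

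Regard their answers, together with the earlier unskipped marks and the fixed coordinates, as advice. The advice takes $n^{O(n)}=n^{o(N)}$ values. For each value, the pairs $(z,a)$ for which $z$ would be a predictable answer form an $\eta'$-rule, because each query has at most $n^{1-\eta'}$ predictable answers.

By Theorem 3.1, all these rules have score below $\eta'N$ on an event $\mathcal E$ that depends on $(Y,\Pi^*)$ and holds w.e.p. On $\mathcal E$, given $(Y,\Pi^*)$ and the earlier marks, the next mark is therefore exceptional with probability at most

$$\lambda(|S|>k)+4k\eta'+o(1).$$

Let $\Delta$ be the sum of $1+|S_l|$ over the exceptional marks. For any fixed $t$, choose $k$ large and then $\eta'$ small. By Cauchy–Schwarz, each mark multiplies the conditional mean of $e^{t\Delta}$ by at most $2$. So $\mathbb E[e^{t\Delta};\mathcal E]\le2^j$. Take $t$ large, and use $N/n\to\infty$ to bound $\mathbb P[\mathcal E^c]$. With probability at least $1-e^{-Kn}$ we then have $\Delta\le\min(\varepsilon/2,\eta/4)n$.

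In that event $r\ge j-\Delta\ge j/2$. Multiplying the conditional probabilities of the answers to nonexceptional marks bounds the probability of the whole list by $n^{-2r+2\Delta+2k\eta'j}$. This is at most $n^{-2r+\eta n}$ if $\eta'\le\eta/(4kK_0)$. □

*Proof of Theorem 4.1.* By Lemma 4.2 and $m\le n$, it suffices to show that $\|T_j\|_1\le e^{-n}$ for our fixed $j$. Define a complex measure on sets of slots by

$$\Gamma_F(\cdot)=\mathbb E\Big[\omega^{|G_0|}\prod_{e\in F}(\mathbf 1\{e\in G_0\}-p);\ G=\cdot\Big].$$

Write $\|\cdot\|$ for the total mass of the absolute value of a measure. By (9),

$$\|T_j\|_1\le(2s)^j\sum_{\omega\in\Omega}\sum_{|F|=j}\|\Gamma_F\|.\tag{11}$$

Let $\mathbf 1_y$ be the unit mass at the set $y$, and let $\nabla_X$ be the convolution of the measures $\mathbf 1_{\{x\}}-\mathbf 1_\emptyset$ over $x\in X$. Thus $\nu_x=\sum_Sx^{|S|}\nabla_S$. Given $\Pi^*$, the measure defining $\Gamma_F$ is a product over blocks, of two kinds.

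- A block outside $F$ carries $\mu_\omega*\nu_{q_0}$, where $\mu_\omega=(1-p)\nu_{x_0}+p\omega\nu_{x_1}$. For real $a,b$ we have $|a+b\omega|^2=(a+b)^2-ab|\omega-1|^2$. So (3) gives $|\mu_\omega|\le(1+1/n)\mu$.
- A block in $F$ carries $p(1-p)\sum_S(\omega x_1^{|S|}-x_0^{|S|})\nabla_S*\nu_{q_0}$. The coefficient of $\nabla_S*\nu_{q_0}$ has modulus at most $p\Theta\lambda(S)$.

Let $\mathcal B$ be the law of $B$. Let $\mathbf X$ be the set of slots that lie, for some $l$, in the true block of $e_l$ and in a layer of $S_l$. Suppose $e_1,\dots,e_j$ enumerate $F$. Averaging over $\Pi^*$ and using $\mu(\emptyset)\ge1/2$ gives

$$\Gamma_F=e^n(2p\Theta)^j\sum_{y,X}c(y,X)\,\mathbf 1_y*\nabla_X*\mathcal B,\qquad|c(y,X)|\le\mathbb P[Y=y,\mathbf X=X\mid e_1,\dots,e_j].$$

Split $c$ into two parts, dominated by the probabilities of the good and the bad outcomes. Since $\|\nabla_X\|\le2^{|X|}$, the bad part of the sum has norm at most $\mathbb E[2^r;\text{bad}\mid e_1,\dots,e_j]$.

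For the good part we use the background. The density of $\nabla_X*\mathcal B$ with respect to $\mathcal B$ is $\prod_{x\in X}(\mathbf 1\{x\in B\}-q_0)/q_0$. These densities are orthogonal, so for any coefficients $a_X$,

$$\Big\|\mathbf 1_y*\sum_Xa_X\nabla_X*\mathcal B\Big\|\le\Big(\sum_X|a_X|^2q_0^{-|X|}\Big)^{1/2}.\tag{12}$$

A given $X$ arises from at most $(2j)^{|X|}$ choices of the sets $S_l$ and the answers. Also $mn^2q_0\ge cn/s$. Hence

$$\mathbb P[\mathbf X=X,\text{good}\mid Y,e_1,\dots,e_j]\le\Big(\frac{Cj}{mn^2}\Big)^{|X|}n^{\eta n}\le(Csq_0)^{|X|}n^{\eta n}.$$

These probabilities sum to at most one, and they vanish unless $|X|\ge\varepsilon n/2$. By (12), the good part of the sum has norm at most $(Cs)^{\varepsilon n/4}n^{\eta n/2}$. This is at most $n^{-cn}$ for $\eta=\varepsilon(1-\alpha)/12$.

The pairs $e_l$ are distinct with probability bounded away from zero, and they then form a uniform $F$. Moreover $\binom Mj(4q\Theta)^j\le e^{4Mq\Theta}=e^{O(n)}$. So (11), Cauchy–Schwarz and Lemma 4.3 give

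$$\|T_j\|_1\le e^{O(n)}\Big(n^{-cn}+\max_\omega\big(\mathbb E4^r\cdot\mathbb P[\text{bad}]\big)^{1/2}\Big)\le e^{O(n)}\big(n^{-cn}+e^{-Kn/2}\big).$$

The implied constants do not depend on $K$. Take $K$ large. □

*Proof of Theorem 1.3(b).* Let $\xi$ and $\bar J$ be the standardized edge counts of $G_0$ and $J$, so that $T_1=\rho\bar J\,\mathbb E[\xi\mid G,R]$.

If $\theta=0$, put $\hat\xi=0$. Otherwise let $\hat\xi$ be $(R-Mp)/\sqrt{Mp(1-p)}$, clipped to $[-K_n,K_n]$. Here $K_n\to\infty$ slowly enough that $\mathbb E(\xi-\hat\xi)^2\to0$ and $K_n^4(s+1/(Mp))\to0$. In either case,

$$s\,\mathbb E(\xi-\hat\xi)^2=o(1/m).$$

Under an auxiliary law $\hat Q$, let $R$ have its true distribution. Given $R$, let the layers be independent samples of $\mathcal G(n,\hat q)$, where $\hat q=q+\rho\hat\xi\sqrt{q(1-q)/M}$. Given $\mathcal F_i=(R,G_1,\dots,G_{i-1})$, the densities of $G_i$ under $Q$ and $\hat Q$, evaluated at $J$, are

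$$L_i=\sum_j\mathbb E[T_j\mid\mathcal F_i,J],\qquad\hat L=\prod_e\big(1+\rho\hat\xi\chi_e(J)/\sqrt M\big).$$

Put $u=\rho\hat\xi\bar J$ and $v=\max(1+u,1/2)$, so that $|v-1-u|\le2u^2$. We have $\mathbb E\bar J^4\le3+2/(Mq)$, which gives $\mathbb Eu^4=o(1/m)$. Orthonormality gives $\|\hat L-1-u\|_2^2\le s^2\mathbb E\hat\xi^4=o(1/m)$.

Together with Theorem 4.1, these bounds show that each of $L_i-v$ and $\hat L-v$ has the form $D_1+D_2$ with $\|D_1\|_1+\|D_2\|_2^2=o(1/m)$, uniformly in $i$. For $L\ge0$ with $L-v=D_1+D_2$,

$$(\sqrt L-\sqrt v)^2\le\min\big(|L-v|,\,2(L-v)^2\big)\le2|D_1|+8D_2^2.$$

Thus $\sum_i\mathbb E(\sqrt{L_i}-\sqrt{\hat L})^2\to0$, and Lemma A.3 gives $\mathrm{TV}(Q,\hat Q)\to0$.

Now discard $R$. If $\theta=0$, then $\hat Q=P$. If $\theta>0$, the count $|G|$ is sufficient for testing $P$ against $\hat Q$. Its laws are $\mathrm{Bin}(mM,q)$ and a mixture of $\mathrm{Bin}(mM,\hat q)$. We have $mMq\to\infty$ and $\hat q/q\to1$. The standardized shift of the mean is $\sqrt m\rho\hat\xi$, which converges in law to $\mathcal N(0,\theta)$. The de Moivre–Laplace local limit theorem and Scheffé's lemma give $\mathrm{TV}(P,\hat Q)\to\Psi(\theta)$. □

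### 4.1 Implications

**Three regimes.** Recall that $\gamma_n=(np/m)\theta_n^2$.

- If $1\ll m\ll np$ and $\alpha<1$, the limiting distance jumps from $0$ to $1$ at $mnps^2=\gamma_*(\alpha,0)$.
- If $m\gg np$, then for every $\alpha\in(0,1]$ the limit is $\Psi(\theta)$, with $\Psi(\infty)=1$. The total edge count is asymptotically optimal.
- If $np/m\to a\in(0,\infty)$ and $\alpha<1$, the limit is $\Psi(\theta)<1$ when $a\theta^2<\gamma_*(\alpha,\theta)$. It is $1$ under the reverse inequality, which holds for large finite $\theta$ by (1).

**Explicit constants.** When $\theta=0$, a typical block of $H$ has two edges and so joins four sites. The proof of Proposition 1.2 then shows that $\Phi_t(\gamma,0)$ is also the limit of $N^{-1}\mathbb E\max_U(e(U)-t|U|)$ for the uniform random 4-uniform hypergraph with $N$ vertices and $\lfloor\gamma N/4\rfloor$ edges. Here $e(U)$ counts the hyperedges inside $U$.

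For an integer $t$, this hypergraph has a known threshold, given in [9] for $t=1$ and in [8, Theorems 2.1–2.2, Corollary 2.9] for $t\ge2$. Below it, with high probability no subset has density above $t$. Above it, the $(t+1)$-core has linear size and limiting density greater than $t$. Writing $\pi_t(x)=\mathbb P[\mathrm{Poi}(x)\ge t]$, their formula yields

$$\gamma_*(1/t,0)=\frac x{\pi_t(x)^3},\qquad\text{where }x>0\text{ solves }\frac{x\,\pi_t(x)}{\pi_{t+1}(x)}=4t.$$

For example, $\gamma_*(1,0)\approx3.907$ and $\gamma_*(1/2,0)\approx7.986$.

**Comparison with Proposition 1.1.** Taking $U=V(H)$ gives $\Phi_{1/\alpha}(\gamma,0)\ge\gamma/4-(1-e^{-\gamma})/\alpha$. Hence $\gamma_*(\alpha,0)<4/\alpha$ for every $\alpha$.

This also improves Ochoa's condition for every sufficiently large fixed $m$. Suppose $np\to\infty$ and $mnps^2=\gamma>\gamma_*(\alpha,0)$. Then $\liminf_n\mathbb E\mathcal M_{1/\alpha}/N>0$ for all large fixed $m$, since otherwise a sequence with $m\to\infty$ slowly would contradict Proposition 1.2. Theorem 2.1 gives $\mathrm{TV}(P,Q)\to1$. At $\alpha=1$, the sufficient level $nps^2=4/m$ of [13] thus becomes $3.908/m$.

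## 5 Acknowledgments

Several ingredients come from earlier work. The dense-subgraph test and its union bound follow [5, 13]. Adding one layer at a time and revealing the aligned union is the last-matching idea of [1], which we use for the terms in Lemma 4.2. The expansion in signed subgraph counts appears in [12], and the separate treatment of dense subgraphs in [6]. Local limits were applied to densest subgraphs and subhypergraphs in [3, 4], and local approximation of linear programs is studied in [11]. Lemma A.3 is a form of the Hellinger-process criterion in [10].

## A Appendix

We first record three general tools.

**Lemma A.1 (Concentration).** *Let $\gamma_n,\theta_n$ be bounded. Let $\phi$ be a function of $H$, written in its true labels, that changes by at most $Ck$ when a block with $k$ edges is emptied. For each $\varepsilon>0$, w.e.p. $|\phi-\mathbb E\phi|\le\varepsilon N$.*

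*Proof.* Let $k_e$ count the edges of $H$ in block $e$. It is never $1$, and $\mathbb P[k_e=k]\le p\theta_n^k/k!$ for $k\ge2$. Expose the blocks one at a time. The martingale differences satisfy $|D_e|\le C(k_e+\mathbb Ek_e)$. By (2), $\mathbb E[e^{tD_e}\mid\text{past}]\le1+C't^2N/M$ for $|t|\le1$. Apply the Chernoff bound. □

**Lemma A.2 (Few influential elements).** *Let $\phi$ map the subsets of a finite set $D$ to $[0,1]$, and let $0<\beta<1$. There is $\Lambda\subseteq D$ with $|\Lambda|\le4k\beta^{-k-2}$ such that every $I\subseteq D\setminus\Lambda$ with $|I|\le k$ satisfies*

$$\big|\mathbb E[\phi(D_\beta)\mid D_\beta\cap I=\emptyset]-\mathbb E\phi(D_\beta)\big|\le\beta/2.$$

*Proof.* Let $\Lambda$ be the union of a maximal family of disjoint sets $I$ of size at most $k$ that violate the inequality. The events $\{D_\beta\cap I=\emptyset\}$ are independent, each with probability at least $\beta^k$. Each standardized indicator has squared covariance at least $\beta^{k+2}/4$ with $\phi(D_\beta)$. By Bessel's inequality, the family has at most $4\beta^{-k-2}$ members. □

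**Lemma A.3 (Hellinger chain rule).** *Let $Q,\hat Q$ be laws of a finite sequence of finite-valued variables. Let $1-h_i$ be the Hellinger affinity of the two conditional laws of the $i$-th variable given the past. If $\mathbb E_Q\sum_ih_i\le\eta^2$ with $0<\eta<1$, then $\mathrm{TV}(Q,\hat Q)\le\eta+2\sqrt{2\eta}$.*

*Proof.* Let $Q'$ follow $\hat Q$ at step $i$ if $h_1+\dots+h_i\le\eta$, and follow $Q$ otherwise. Let $r_i$ and $1-h_i'$ be its conditional likelihood ratios and affinities with respect to $Q$. Then $\prod_i\sqrt{r_i}/(1-h_i')$ has $Q$-mean one, and $\prod_i(1-h_i')\ge1-\eta$. So $Q$ and $Q'$ have affinity at least $1-\eta$, and $\mathrm{TV}(Q,Q')\le\sqrt{2\eta}$. Finally,

$$\mathrm{TV}(Q',\hat Q)\le Q'\Big[\sum_ih_i>\eta\Big]\le\eta+\sqrt{2\eta}.\qquad\square$$

*Proof of Proposition 1.2.* We first identify the local limit of the incidence graph. Put $d=\gamma(1-e^{-\theta})/\theta$, read as $\gamma$ at $\theta=0$. Explore the graph from a uniform site. Suppose boundedly many blocks have been found and we reach the site of layer $i$ with label $a$.

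For a new label $b$, we know only that block $\{a,b\}$ has no edge of $H$ in boundedly many other layers. So, independently over $b$, it has an edge of $H$ in layer $i$ with probability

$$(1+o(1))\,q\big(1-(1-s)^{m-1}\big)=(d+o(1))/n.$$

Previously seen labels $b$ yield a new block with probability $O(1/n)$. The other layers of a discovered block are new with probability $1-o(1)$, since $m\to\infty$.

The local limit is therefore the following branching tree. Each site has $\mathrm{Poi}(d)$ new edges, each in a new block. The number of further edges in such a block is $\mathrm{Poi}(\theta)$ conditioned to be positive, and is exactly one if $\theta=0$. All new endpoints are new sites. Site degrees are dominated by $\mathrm{Bin}(n,\gamma_n/n)$, so they have bounded second moments.

Next we approximate $\mathcal M_t$ locally. For $y\in[0,1]^N$ and a slot $x=\{z,z'\}$, put $y(x)=\min(y_z,y_{z'})$. Define the concave function

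$$\mathcal M(y)=\sum_{\text{blocks }D\text{ of }H}\ \min_{x\in D}\sum_{x'\in D\setminus x}y(x')-t\sum_zy_z.$$

It equals $\int_0^1\big(g(G[U_u])-t|U_u|\big)\,du$, where $U_u=\{z:y_z>u\}$. So its maximum is $\mathcal M_t$.

Run $T$ steps of projected supergradient ascent from $y=0$ with step size $T^{-1/2}$, using the least-norm supergradient of each block term. Telescoping the squared distance to a maximizer shows that the average of the $T$ objective values is within

$$\frac{N+\sum_z(\deg z+t)^2}{2\sqrt T}$$

of $\mathcal M_t$. Share each block term equally among its sites. The average then becomes a sum over sites $z$ of a fixed function of a bounded-radius neighborhood, of absolute value at most $\deg z+t$. Its expectation divided by $N$ converges to the corresponding expectation on the tree. Letting $T\to\infty$ proves convergence. Monotonicity follows by increasing $p$ with $m$ and $s$ unchanged. □

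*Proof of Lemma 3.2.* We have $\mathbb E|H|\le\gamma_nN$, so Lemma A.1 bounds $|H|$.

*Part 1.* By the local limit and the moment bound on degrees, both counts have mean at most $\varepsilon N/2$ for large $k$. Emptying a block changes the regularity of $z$ only if, before or after, $z$ is joined to a site of that block by a path of length at most $\ell$ through vertices of degree at most $k$. So Lemma A.1 applies to the number of regular sites and to the number of edges of $H$ with two regular endpoints. It also applies to $|H|$, which proves the claim.

*Part 2.* It suffices to bound $g(G[U])$ for every set $U$ of sites. Write $U_i$ for the part of $U$ in layer $i$.

Consider small sets first, and fix $1<t_0<t_1<1/\alpha$. Each layer of $H$ is an Erdős–Rényi graph with edge probability at most $\gamma_n/n$. There is $c_0>0$ such that, with probability $1-o(1)$, every set of $v\le c_0n$ vertices of such a graph spans at most $t_0v$ edges. This is the union bound in [5, proof of Proposition 2.3].

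Call layer $i$ *heavy* if $|U_i|>c_0n$. The other layers contribute at most $t_0|U|$ edges to $H[U]$, apart from an error that does not depend on $U$ and has mean $o(N)$. Deleting an edge lowers $g$ by at most one.

Let $I_{ii'}$ count the parent edges retained by both $i$ and $i'$. It is binomial with mean at most $\gamma_nn/m$, so

$$\mathbb E\sum_{i<i'}|I_{ii'}-\mathbb EI_{ii'}|\le m^2\sqrt{\gamma_nn/m}=o(N).$$

The value of $g$ on the heavy layers is at most the sum of $I_{ii'}$ over heavy pairs, and there are at most $|U|/(c_0n)$ heavy layers. Up to an error of mean $o(N)$, uniformly in $U$,

$$g(G[U])\le t_0|U|+\frac{\gamma_n|U|^2}{c_0^2N}.$$

For small $c_1>0$ this gives

$$\mathbb E\max_{|U|\le c_1N}\big(g(G[U])-t_1|U|\big)=o(N).\tag{13}$$

For large sets, let $U$ maximize $g(G[U])-|U|/\alpha$ subject to $|U|\ge c_1N$. Choose $\gamma'\in(\gamma,\gamma_*)$. Add independent parent edges, subsampled as before, to raise $p$ to $p'=p\gamma'/\gamma$. Let $u_e$ count the slots of block $e$ inside $U$. By convexity,

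$$\sum_eu_e=\sum_i\binom{|U_i|}2\ge(c_1^2-o(1))mM.$$

With probability $1-o(1)$ we have $|G_0|=o(M)$, and then $\sum_{e\notin G_0}\binom{u_e}2\ge cm^2M$. On that event, the conditional expected increase of $g(G[U])$ is at least

$$(p'-p)s^2(1-s)^m\,cm^2M\ge c'N.$$

Since $\Phi_{1/\alpha}(\gamma',\theta)=0$, it follows that

$$\mathbb E\max_{|U|\ge c_1N}\big(g(G[U])-|U|/\alpha\big)\le-(c'-o(1))N.\tag{14}$$

Apply Lemma A.1 to the maxima in (13) and (14), and take $\delta=\min(1-\alpha t_1,\ \alpha c'/2)$. □
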